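# THE EXACT PARAMETER RANGE OF THE SYMMETRIC ADMM FOR NONCONVEX SEPARABLE OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetric alternating direction method of multipliers has two dual step sizes $\alpha,\theta$ and a penalty parameter $\beta$. We determine exactly which triples $(\alpha,\theta,\beta)$ are admissible for minimizing $f(x)+g(y)$ subject to $Ax-y=c$. Here $f$ is proper and lower semicontinuous, $\nabla g$ is $L$-Lipschitz, and the objective is bounded below on the feasible set. The residuals of every generated sequence tend to zero, on every such problem, if and only if
$$0<\alpha+\theta<2,\qquad \alpha+\theta-2\alpha\theta<2,\qquad \beta>L/\ell_*(\alpha,\theta),$$
where $\ell_*$ is given in closed form. In this range the best-iterate rate $O(1/\sqrt k)$ holds without assuming that the iterates are bounded. For all other triples we give counterexamples in dimension at most two. If in addition $A$ has full column rank and the iterates are bounded, they converge under the Kurdyka–Łojasiewicz property. They converge R-linearly if its exponent is $1/2$, or if $f$ is convex and an error bound with separated critical values holds.

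*2020 Mathematics Subject Classification.* 90C26, 49M27, 65K10.

*Key words and phrases.* Symmetric ADMM, nonconvex minimization, exact penalty threshold, Zames–Falb multipliers, sublinear convergence, linear convergence.

## 1. Introduction

We study the problem
$$\min\ f(x)+g(y)\quad\text{s.t.}\quad Ax-y-c=0, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, $g:\mathbb R^m\to\mathbb R$ has an $L$-Lipschitz gradient with $L>0$, $A\in\mathbb R^{m\times n}$ and $c\in\mathbb R^m$. A constraint $Ax-By=c$ with $B$ invertible reduces to this form when $By$ is taken as the variable and $g\circ B^{-1}$ as the smooth function. With
$$L_\beta(x,y,\lambda)=f(x)+g(y)-\langle\lambda,Ax-y-c\rangle+\tfrac\beta2\|Ax-y-c\|^2,$$
the symmetric ADMM reads
$$\begin{cases}x^{k+1}\in\arg\min_x L_\beta(x,y^k,\lambda^k),\\ \lambda^{k+\frac12}=\lambda^k-\alpha\beta(Ax^{k+1}-y^k-c),\\ y^{k+1}\in\arg\min_y L_\beta(x^{k+1},y,\lambda^{k+\frac12}),\\ \lambda^{k+1}=\lambda^{k+\frac12}-\theta\beta(Ax^{k+1}-y^{k+1}-c).\end{cases}\tag{2}$$

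For convex $f$ and $g$, convergence was proved for $\alpha=\theta\in(0,1)$ in [9], and for unequal step sizes in [8, 10].

For nonconvex problems, two lines of the $(\alpha,\theta)$-plane have received most attention. On the line $\theta=1$, Wu et al. [19] treated $\alpha\in(-1,1)$. There (2) is relaxed Douglas–Rachford splitting, and the tight results of Themelis and Patrinos [17] give the threshold $\beta>2L/(1-\alpha)$ for the class (1). On the line $\alpha=0$, sufficient conditions on $\beta$ for $\theta\in(0,2)$ were obtained in [6, 4]. The point $\alpha=\theta=1$ was studied for strongly convex $g$ in [13, 5]. A related accelerated scheme, whose two parameters have their sum in $(0,1)$, appears in [2].

The closest work is that of Jia, Gao, Cai and Han [11], who let both step sizes vary in
$$\tilde{\mathcal D}=\Big\{\theta\in(0,2),\ \alpha+\theta>0,\ \Big|\frac{\theta-1}{1+\alpha}\Big|<1,\ \frac{\alpha\theta}{\alpha+\theta}+\frac{6\alpha^2(\theta-1)^2}{(1+\alpha-|\theta-1|)^2(\alpha+\theta)}<\frac12\Big\}.$$
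Their Theorem 3.7 gives the rate $O(1/\sqrt k)$ when $\beta$ is large enough, $A$ has full column rank and the iterates are bounded. We know of no earlier necessary and sufficient condition that covers all pairs $(\alpha,\theta)$.

We obtain such a condition. Put $\sigma=\alpha+\theta$ and
$$\mathcal D^*=\{(\alpha,\theta)\mid 0<\sigma<2,\ \ \sigma-2\alpha\theta<2\}.$$
This is a curvilinear quadrilateral with vertices $(-1,1)$, $(0,2)$, $(2,0)$ and $(1,-1)$. On $\mathcal D^*$ define $\ell_*=\min\{\ell_1,\ell_2,\ell_3\}$, where
$$\ell_1=1-\frac\sigma2,\qquad \ell_2=\frac{2-\sigma+2\alpha\theta}{\sigma},\qquad \ell_3=\frac{\sqrt{\sigma^2+8\sigma-16\alpha\theta}-\sigma}{4}. \tag{3}$$

Suppose the objective is bounded below on the feasible set. If $(\alpha,\theta)\in\mathcal D^*$ and $\beta>L/\ell_*$, we show that the residuals are square summable, with no boundedness or rank assumption (Theorem 3.7). For every other triple, including the case $\beta=L/\ell_*$, the residuals can stay away from zero (Theorem 5.1). The table gives some values.

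| $(\alpha,\theta)$ | sufficient bound on $\beta/L$ in [11] | exact threshold |
|---|---|---|
| $(0,\,1.5)$ | $6.52$ | $4$ |
| $(-0.2,\,1.2)$ | $3.79$ | $2$ |
| $(0.8,\,0.8)$ | $10.78$ | $6.04$ |
| $(1/3,\,1/3)$ | not covered | $3$ |
| $(1.5,\,0)$ | not covered | $4$ |

For $\theta=1$ the threshold is that of [17]. The domain $\mathcal D^*$ contains $\tilde{\mathcal D}\cap\{\sigma<2\}$. The set $\tilde{\mathcal D}$ also has points with $\sigma>2$, such as $(20,0.01)$, where the iterates can blow up even for $g=0$. To include these points, we also find all pairs with $\sigma>0$ for which bounded sequences have vanishing residuals once $\beta$ is large (Theorem 5.2).

The analysis in [11] rests on a regularized augmented Lagrangian that decreases at each step. We instead compare each iterate with many others, using multipliers of Zames–Falb type [20, 18]. Such multipliers were brought to optimization in [12], and related quadratic constraints were applied to convex ADMM in [16]. Our contribution is an explicit family of multipliers that reaches the threshold at every point of $\mathcal D^*$, together with a way to apply them to unbounded nonconvex trajectories. Among the counterexamples, the two-cycles follow the spirit of [17]. The polygonal cycles adapt the roots-of-unity construction of [7] for the heavy-ball method.

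Section 2 collects preliminaries. Section 3 proves the sublinear rate, and Section 4 treats convergence of the whole sequence and its linear rate. Section 5 shows that the range cannot be enlarged, and Section 6 concludes.

## 2. Preliminaries

We write $w^k=(x^k,y^k,\lambda^k)$ and $\Delta v^k=v^k-v^{k-1}$. The symbol $\partial$ denotes the limiting subdifferential. The objective on the feasible set is
$$\Psi(x)=f(x)+g(Ax-c),\qquad \Psi_k=\Psi(x^k).$$
A KKT point of (1) satisfies $A^T\lambda\in\partial f(x)$, $\nabla g(y)=-\lambda$ and $Ax-y=c$. The set of these points is $\operatorname{crit}L_\beta$. A *generated sequence* is any infinite sequence satisfying (2). We measure its progress by
$$r^k=Ax^k-y^k-c,\qquad R_k^2=\|\Delta y^k\|^2+\|r^k\|^2+\|r^{k-1}\|^2\quad(k\ge2).$$

**Definition 2.1.** The function $\Psi$ has the *KL property* at $\bar x$ if there is a continuous concave function $\varphi$ on some interval $[0,\epsilon)$, with $\varphi(0)=0$ and $\varphi'$ continuous and positive on $(0,\epsilon)$, such that
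$$\varphi'(\Psi(x)-\Psi(\bar x))\operatorname{dist}(0,\partial\Psi(x))\ge1$$
for all $x$ near $\bar x$ with $0<\Psi(x)-\Psi(\bar x)<\epsilon$. The exponent is $1/2$ if $\varphi(s)$ can be taken proportional to $\sqrt s$.

**Lemma 2.2** ([15, Theorem 2.1.5]). *If $\psi$ is convex and $\nabla\psi$ is $\Lambda$-Lipschitz, then*
$$\psi(y')\ge\psi(y)+\langle\nabla\psi(y),y'-y\rangle+\tfrac1{2\Lambda}\|\nabla\psi(y')-\nabla\psi(y)\|^2 .$$

The following abbreviations are used throughout:
$$\nu=\frac\sigma2,\quad \mu=(1-\alpha)(1-\theta),\quad a=1+\alpha,\quad b=1-\theta,\quad \eta=\frac{|\theta-\alpha|}2,\quad u=1-\eta,\quad \ell_0=\frac L\beta .$$
Thus $a-b=\sigma$ and $\ell_1=1-\nu$. For $\sigma\neq0$ we have
$$\mu=\ell_1^2-\eta^2=\nu(\ell_2-1),\qquad 1-\eta^2=\nu(\ell_1+\ell_2). \tag{4}$$

**Lemma 2.3.** *Let $(\alpha,\theta)\in\mathcal D^*$. Then $\eta<1$, $\alpha,\theta\in(-1,2)$, $|b|<a$ and $0<\ell_*<1$. The number $\ell_3$ is the larger root of*
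$$\phi(\ell)=(1+\ell)(\ell_1-\ell)-\mu=\nu(1+\ell)-(\ell+\alpha)(\ell+\theta).$$
*If $\mu\ge0$, then $\alpha,\theta\le1$ and $\ell_*=\ell_3$. If $\mu<0$, then $\ell_*=\min\{\ell_1,\ell_2\}$.*

*Proof.* Since $\ell_1,\ell_2>0$, (4) gives $\eta<1$. Hence $\alpha,\theta=\nu\pm\eta\in(-1,2)$ and $a+b\ge2u>0$. The quadratic $\phi$ is concave, with $\phi(0)=\nu-\alpha\theta\ge\nu-\nu^2>0$ and $\phi(\ell_1)=-\mu$. So $\ell_3>0$, and $\ell_3\le\ell_1$ exactly when $\mu\ge0$. In that case $\ell_2\ge1$ by (4), and $\sigma<2$ forces $\alpha,\theta\le1$. ∎

## 3. The sublinear convergence of the symmetric ADMM

**Assumption 3.1.** $(\alpha,\theta)\in\mathcal D^*$ and $\beta>L/\ell_*$, that is, $\ell_0<\ell_*$.

Dividing $f,g,\lambda$ by $\beta$ leaves $x^k$ and $y^k$ unchanged. In the lemmas and proofs we therefore take $\beta=1$, so that $\nabla g$ is $\ell_0$-Lipschitz. In this section $C$ and $c_1$ denote positive constants that depend only on $\alpha,\theta,L,\beta$. Put
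$$z^k=Ax^k-c=y^k+r^k,\qquad p^k=\nabla g(y^k),\qquad s^k=y^k-p^k+br^k. \tag{5}$$

**Lemma 3.2.** *A generated sequence satisfies $\lambda^k=br^k-p^k$ for $k\ge1$. For $k\ge2$,*
$$ar^k=br^{k-1}+\Delta p^k-\alpha\Delta y^k, \tag{6}$$
$$x^k\in\arg\min_x\{f(x)+\tfrac12\|Ax-c-s^{k-1}\|^2\}. \tag{7}$$
*Moreover,*
$$\begin{gathered}\|A\Delta x^k\|+\|\Delta\lambda^k\|+\|\nabla g(y^k)+\lambda^k\|\le CR_k,\qquad |L_\beta(w^k)-\Psi_k|\le CR_k^2,\\ \operatorname{dist}(A^T\lambda^k,\partial f(x^k))+\operatorname{dist}(0,\partial\Psi(x^k))\le C\|A\|R_k.\end{gathered}\tag{8}$$

*Proof.* Optimality of $y^k$ gives $\lambda^{k-1/2}=r^k-p^k$, hence $\lambda^k=br^k-p^k$ and $s^k=y^k+\lambda^k$. Substituting into $\lambda^{k-1/2}=\lambda^{k-1}-\alpha(r^k+\Delta y^k)$ gives (6). Completing the square gives (7).

The estimates (8) follow from the Lipschitz continuity of $\nabla g$ and the relations
$$A\Delta x^k=\Delta y^k+\Delta r^k,\qquad \Delta\lambda^k=-\sigma r^k-\alpha\Delta y^k,\qquad A^T(\lambda^{k-1}-r^k-\Delta y^k)\in\partial f(x^k),$$
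$$L_\beta(w^k)-\Psi_k=g(y^k)+\langle p^k,r^k\rangle-g(z^k)+(\tfrac12-b)\|r^k\|^2.\qquad∎$$

We analyze (5) and (6) on the unit circle. Let
$$\zeta=e^{-i\omega},\qquad \delta=1-\zeta,\qquad t=|\delta|^2=\delta+\bar\delta\in[0,4],$$
so that $\operatorname{Im}\delta=\sin\omega$. For real $q$ define
$$D=\sigma+b\delta=a-b\zeta,\quad D'=\sigma+(1-\alpha)\delta,\quad Z_q=\sigma+(1-\sigma+q)\delta,\quad S_q=\sigma(1-q)+\mu\delta .$$
Note that $|D|^2=\sigma^2+abt$. Given $q_-<q_+$, write $2h=q_+-q_-$, $Z_\pm=Z_{q_\pm}$ and $S_\pm=S_{q_\pm}$. Expanding gives
$$Z_+S_--Z_-S_+=2hDD'. \tag{9}$$

**Definition 3.3.** Suppose that $D\ne0$ on the unit circle. A *certificate* for $[q_-,q_+]$ consists of a number $\gamma\in[0,\frac12)$ and a function
$$M(\zeta)=\sum_{j\in\mathbb Z\setminus\{0\}}m_j(1-\zeta^j),\qquad m_j\ge0,\quad m_1>0,\quad \sum_j m_j<\infty,$$
with the following property. For all $|\zeta|=1$ and $U,W\in\mathbb C$,
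$$H:=\operatorname{Re}[\bar\delta(1-\gamma\delta)\bar sz]-\operatorname{Re}[M\bar UW]\ge0,$$
where $z=(Z_+U+Z_-W)/D$ and $s=(S_+U+S_-W)/D$.

For $\gamma=0$, expanding $H$ gives
$$|D|^2H=tn_+|U|^2+tn_-|W|^2+\operatorname{Re}[(N-|D|^2M)\bar UW], \tag{10}$$
where $n_\pm=n_{q_\pm}(t)$ and
$$n_q(t)=\sigma[(1-q)(\ell_1+q)-\mu]+\tfrac12\mu(1+q)t,\qquad N=t(n_++n_-+4\sigma h^2)+h(\sigma^2+\mu t)(\bar\zeta-\zeta).$$
In particular $n_q(0)=\sigma\phi(-q)$ and $n_q(4)=\sigma(\ell_1+q)(\ell_2-q)$. By (10), $H\ge0$ holds whenever
$$n_\pm\ge0\quad\text{and}\quad|N-|D|^2M|^2\le4t^2n_+n_-. \tag{11}$$
Computing the determinant of the Hermitian form $|D|^2\operatorname{Re}[\bar\delta\bar sz]$ by means of (9) gives
$$|N|^2-4t^2n_+n_-=4h^2t|D|^2|D'|^2. \tag{12}$$
For a symmetric interval $q_\pm=\pm\ell$ we also have
$$n_+-n_-=\ell(\sigma^2+\mu t),\qquad N=\delta N_1,\qquad N_1=(2n_-+4\sigma\ell^2)\bar\delta+2\ell(\sigma^2+\mu t). \tag{13}$$
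Finally, we shall use the expansion
$$\frac{\delta}{1-\kappa\zeta}=(1-\kappa)\sum_{j\ge1}\kappa^{j-1}(1-\zeta^j),\qquad 0\le\kappa<1. \tag{14}$$

The next lemma is the core of the paper.

**Lemma 3.4.** *For every $(\alpha,\theta)\in\mathcal D^*$ there is a certificate for an interval containing $[-\ell_*,\ell_*]$.*

*Proof.* **Case 1: $\mu\ge0$.** Take $q_\pm=\pm\ell$ with $\ell=\ell_3$, $\gamma=0$, and
$$M=\frac{2\ell(\sigma^2+\mu t)\delta+4\sigma\ell^2t}{|D|^2}.$$
Here $n_-=\mu(1-\ell)t/2\ge0$. By (10) and (13),
$$|D|^2H=t\big[n_-|U+W|^2+\ell(\sigma^2+\mu t)|U|^2\big]\ge0 .$$
With $\kappa=b/a\in[0,1)$, clearing denominators verifies that
$$M=\frac{2\ell(1-\alpha)}a\,\delta+\frac{4\sigma\ell}{a+b}\Big[(\ell+\alpha)\frac\delta D+(\ell-\alpha\kappa)\frac{\bar\delta}{\bar D}\Big].$$
We have $\phi(-\alpha)=\nu(1-\alpha)\ge0$ and $\phi(\alpha\kappa)=\frac\nu a(1-\alpha)(1-\alpha\kappa)\ge0$. Hence $\ell\ge-\alpha$ and $\ell\ge\alpha\kappa$, and (14) shows that all $m_j\ge0$. Also $m_1>0$, by the first term if $\alpha<1$ and by the second if $\alpha=1$.

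In the remaining cases $\mu<0$. Put
$$\alpha_0=\min\{\alpha,\theta\}<1<\theta_0=\max\{\alpha,\theta\},\qquad E=-\mu,\qquad\chi=\alpha_0(\theta_0-1),\qquad G=\sqrt{1+\alpha\theta}.$$
From (4) we get $\ell_1<\eta$, $0<\ell_2<1$ and
$$E=\nu(1-\ell_2),\quad G^2=\nu(1+\ell_2),\quad\chi=\eta u-\nu\ell_1,\quad\nu(\ell_2-\ell_1)=u^2+2\chi. \tag{15}$$

**Case 2: $\mu<0$, and $\chi\ge0$ or $\chi\le-u^2$.** Take $q_\pm=\pm\ell$ with $\ell=\ell_*$, and $\gamma=0$. Let $v=\eta/u$, $K_0=1+v\bar\delta$, and
$$M=2\ell\delta K,\qquad K=\begin{cases}K_0,&\theta>1,\\ 1/\bar K_0=u/(1-\eta\zeta),&\alpha>1.\end{cases}$$
The function $M$ has the required form, by $\delta\bar\delta=\delta+\bar\delta$ in the first case and by (14) in the second. The affine functions $n_\pm$ are nonnegative at $t=0$ and $t=4$, hence on $[0,4]$. By (12) and (13),
$$4t^2n_+n_--|N-|D|^2M|^2=4\ell t|D|^2J,\qquad J=\operatorname{Re}(\bar N_1K)-\ell|D'|^2-\ell|K|^2|D|^2 .$$
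Exchanging $\alpha$ and $\theta$ preserves $N_1$ and swaps $D$ and $D'$. So, when $\alpha>1$, $|K_0|^2J$ equals the function $J$ of the exchanged pair. It therefore suffices to prove $J\ge0$ for $\theta>1$. In that case
$$J(t)=t(1+2v)(n_-+2\sigma\ell^2)+\ell(\sigma^2+\mu t)(2+vt)-\ell|D'|^2-\ell\big(1+v(1+v)t\big)|D|^2 ,$$
with $|D'|^2=\sigma^2+(1-\alpha)(1+\theta)t$. This is a polynomial in $t$ of degree at most two. It satisfies
$$J(0)=0,\qquad J(4)=8\nu(1+2v)(\ell_1-\ell)(\ell_2-\ell)=0,$$
so $J(t)=J'(0)\,t(1-t/4)$. Put $\pi_0=\nu-\alpha\theta=1-\nu\ell_2=\nu\ell_1+\eta^2$. Differentiating, and then using (4) and (15), we find
$$\begin{aligned}\tfrac{u^2}2J'(0)&=\nu^2(\ell_1+\ell_2)(\ell^2-\nu\ell+\pi_0)-2\ell(u^2\pi_0+\eta^2\nu^2)\\&=\nu^2(\ell_1+\ell_2)(\ell-\ell_1)(\ell-\ell_2)+\nu^2E(\ell_2-\ell)+G^2E(\ell_1-\ell)-2\ell\chi^2 .\end{aligned}$$

If $\chi\ge0$, then $\ell=\ell_1$ by (15). Since $\nu\ge\alpha_0\ge0$ and $1-\alpha_0\ge\ell_1$,
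$$\nu^2E(\ell_2-\ell_1)\ge2\chi\nu(1-\alpha_0)(\theta_0-1)\ge2\ell_1\chi^2 .$$
If $\chi\le-u^2$, then $\ell=\ell_2$ and $E\ge|\chi|$, so
$$G^2E(\ell_1-\ell_2)=(1+\ell_2)E(2|\chi|-u^2)\ge2\ell_2\chi^2 .$$
In both cases $J'(0)\ge0$, and (11) holds.

**Case 3: $\theta>1$ and $\chi<0$.** Take $[q_-,q_+]=[-\ell_1,\ell_2]$, so that $2h=u(1+\eta)/\nu$. With $\xi=\eta/\ell_1>1$, define $\gamma$, $v$ and $M$ by
$$1-2\gamma=\frac{u\xi}\nu,\qquad1+2v=\frac{(1+\eta)\xi}\nu,\qquad M=2h\delta(1+v\bar\delta).$$
Since $\chi<0$, (15) gives $0<\gamma<\frac12$. Also $v>0$, so $M$ has the required form.

Here $Z_-=\nu(1+\zeta)$. For $\zeta\ne-1$, (9) gives
$$W=\frac{Dz-Z_+U}{Z_-},\qquad s=\frac{S_-z-2hD'U}{Z_-}.$$
Since $\delta/(1+\zeta)=i\tan\frac\omega2$, it follows that
$$\nu H=\tan\tfrac\omega2\,\big\{X_1|z|^2+2hX_2|U|^2+2h\operatorname{Re}[iX_3\bar Uz]\big\},$$
where
$$\begin{aligned}X_1&=\operatorname{Im}[(1-\gamma\delta)\bar S_-]=(E-\gamma\sigma(1+\ell_1))\sin\omega=u(\xi-1)\sin\omega,\\ X_2&=-\operatorname{Im}[(1+v\bar\delta)Z_+]=(\nu(1+2v)-2h)\sin\omega=\tfrac{2h}u(\xi-1)\sin\omega,\\ X_3&=(1-\gamma\delta)\bar D'-(1+v\bar\delta)D=2i(\xi-1)\sin\omega .\end{aligned}$$
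For the last line, note that $\operatorname{Re}X_3$ is a constant multiple of $t$. It vanishes at $t=4$ because $(1-2\gamma)(1+\eta)=(1+2v)u$.

As $\tan\frac\omega2\sin\omega=t/2$, we obtain
$$H=\frac{t(\xi-1)}{2\nu u}\,|uz-2hU|^2\ge0 .$$
The point $\zeta=-1$ follows by continuity.

**Case 4: $\alpha>1$ and $-u^2<\chi<0$.** Then $-1<\theta<0$. Take $[q_-,q_+]=[-\ell_1,\ell_2]$ and $\gamma=0$. Put $\alpha_1=\alpha-1$ and $\kappa=b/a\in(0,1)$. The following identities hold:
$$\begin{gathered}E=\alpha_1b,\qquad\nu=\alpha_1+u,\qquad h=\frac{u(a+b)}{4\nu},\qquad\nu+2h=\frac{G^2}\nu,\\ G^2=\nu\alpha_1+au,\qquad G^2-\alpha_1^2=2\alpha u,\qquad b^2-G^2=|\theta|(a+b).\end{gathered}\tag{16}$$
With $\tau=4-t$ we have $n_-=\nu E\tau/2$ and $n_+=EG^2\tau/(2\nu)$. So (11) becomes $|N-|D|^2M|\le EGt\tau$. This holds with equality for
$$M=\frac{N+EGt\tau\,\Theta}{|D|^2},\qquad\Theta(\zeta)=\frac{\zeta-\varrho}{1-\varrho\zeta},\qquad\varrho=\frac{bG+\alpha_1a}Q,\qquad Q=aG+E.$$
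Indeed $\varrho\in(0,1)$, because $1-\varrho^2=4\nu\alpha u(a+b)/Q^2>0$, and therefore $|\Theta|=1$ on the circle.

It remains to show that $M$ has the required form. Replace $\bar\zeta$ by $1/\zeta$ and regard all quantities as rational functions of $\zeta$. Then
$$N=E(\nu+h)t\tau+4\sigma h^2t+h(\sigma^2-Et)(1/\zeta-\zeta).$$
The zeros of $|D|^2$ are $\zeta=\kappa^{\pm1}$. At these points
$$t=-\frac{\sigma^2}{ab},\qquad\tau=\frac{(a+b)^2}{ab},\qquad\frac1\zeta-\zeta=\pm\frac{\sigma(a+b)}{ab},$$
which gives $N/(t\tau)=b(\nu\alpha_1+u\mp\alpha u)$. This equals $b\alpha_1^2$ at $\kappa$ and $bG^2$ at $1/\kappa$. Since $\Theta(\kappa)=-\alpha_1/G$ and $\Theta(1/\kappa)=-G/\alpha_1$, both singularities of $M$ are removable.

Thus $M$ has at most simple poles at $0$, $1/\varrho$ and $\infty$, has no other poles, and vanishes at $1$. Consequently, for some real $m_{-1},m_1,m_2$,
$$M=m_{-1}(1-\zeta^{-1})+m_1(1-\zeta)+m_2\sum_{j\ge2}\varrho^{j-2}(1-\zeta^j).$$

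We have $N\sim-E\nu\zeta^{-2}$ as $\zeta\to0$, and $N\sim-EG^2\zeta^2/\nu$ as $\zeta\to\infty$. Comparing leading terms of $M$ at these two points, and using (16), gives
$$m_{-1}=\frac{\alpha_1(G\varrho-\nu)}a=\frac{u|\chi|(a+b)}{Q(b+G)}>0,\qquad\varrho m_1=m_2-\frac G\nu m_{-1}.$$
Next, $t\tau$ has double zeros at $\zeta=\pm1$, and $dt/d\zeta$ vanishes there. Hence
$$M'(1)=-2h,\qquad M'(-1)=-\frac{2h(\sigma^2-4E)}{(a+b)^2}.$$
The series gives $M'(-1)-M'(1)=4m_2/(1-\varrho^2)^2$, so
$$m_2=\frac{4h\alpha b(1-\varrho^2)^2}{(a+b)^2}=\frac{16\nu\alpha^3u^3b(a+b)}{Q^4}>0 .$$
Therefore $m_1>0$ if and only if
$$16\nu^2\alpha^3b(b+G)\,u^2>GQ^3|\chi|. \tag{17}$$

To prove (17), let $v=E/G^2\in(0,1)$, so that $2\nu=G^2(1+v)$. As $G\le1<\alpha$, we have $Q=G(a+Gv)\le2\alpha G(1+v/2)$. Since $(1+v/2)^3\le(1+v)^2$,
$$GQ^3\le8\alpha^3G^4(1+v)^2=32\alpha^3\nu^2 .$$
Also $G\ge G^2\ge1-2|\theta|$, whence $b(b+G)\ge(1+|\theta|)(2-|\theta|)\ge2$. Together with $|\chi|<u^2$, this proves (17).

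The four cases cover $\mathcal D^*$. ∎

We now return to sequences. Fix a certificate. For any sequence $(y^k,r^k)$, define $z^k=y^k+r^k$, define $p^k$ and $s^k$ by (5), and define $R_k$ as in Section 2. Put
$$\varepsilon^k=ar^k-br^{k-1}-\Delta p^k+\alpha\Delta y^k,\qquad I_k=(1-2\gamma)I_{k,1}+\gamma I_{k,2},$$
$$I_{k,j}=g(z^k)-g(z^{k-j})+\big\langle s^{k-1}-\tfrac12(z^k+z^{k-j}),\,z^k-z^{k-j}\big\rangle .$$
The points $z^k,z^{k-1},z^{k-2}$ lie within $C(R_k+R_{k-1})$ of $y^{k-1}$. Expanding $g$ at $y^{k-1}$ therefore gives
$$|I_k|\le C(R_k^2+R_{k-1}^2). \tag{18}$$

**Lemma 3.5.** *Suppose there is a certificate with $q_-<-\ell_0$ and $q_+>\ell_0$. Let $(y^k,r^k)_{k\in\mathbb Z}$ equal a fixed pair $(\bar y,0)$ for all but finitely many $k$. Then*
$$\sum_kI_k\le-c_1\sum_kR_k^2+C\sum_k\|\varepsilon^k\|^2 .$$

*Proof.* Let $U^k=(p^k-q_-y^k)/(2h)$ and $W^k=y^k-U^k$. Then $p^k=q_+U^k+q_-W^k$.

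The function $\psi=g-\frac{q_-}2\|\cdot\|^2$ is strongly convex and satisfies $\nabla\psi(y^k)=2hU^k$. Its gradient is $\Lambda$-Lipschitz with $\Lambda=\ell_0-q_-<2h$. Apply Lemma 2.2 to $y=y^k$ and $y'=y^{k-j}$, and sum over $k$. Then subtract $\sum_k\langle U^k,U^k-U^{k-j}\rangle=\frac12\sum_k\|U^k-U^{k-j}\|^2$. For every $j$ this gives
$$\sum_k\langle U^k,W^k-W^{k-j}\rangle\ge\Big(\frac h\Lambda-\frac12\Big)\sum_k\|U^k-U^{k-j}\|^2\ge c_1\sum_k\|y^k-y^{k-j}\|^2. \tag{19}$$

For a sequence $X^k$ equal to $X^\infty$ outside a finite set, write $\hat X(\zeta)=\sum_k(X^k-X^\infty)\zeta^k$. Let $[\![\cdot]\!]$ denote the mean over the unit circle, and let $\|\cdot\|_2$ denote the $\ell^2$ or $L^2$ norm. In $\sum_kI_k$ the values of $g$ and the squared norms telescope. Moreover,
$$(1-2\gamma)(1-\zeta)+\gamma(1-\zeta^2)=\delta(1-\gamma\delta),\qquad \bar\zeta\delta=-\bar\delta .$$
Parseval's identity thus gives
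$$\sum_kI_k=-[\![\operatorname{Re}\,\bar\delta(1-\gamma\delta)\hat s^*\hat z]\!] .$$

Since $D\hat r=\delta(\hat p-\alpha\hat y)+\hat\varepsilon$, we have $\|r\|_2\le C(\|\Delta y\|_2+\|\varepsilon\|_2)$ and
$$\hat z=\frac{Z_+\hat U+Z_-\hat W+\hat\varepsilon}D,\qquad\hat s=\frac{S_+\hat U+S_-\hat W+b\hat\varepsilon}D .$$
The norms $\|\delta\hat z\|_2$ and $\|\delta\hat s\|_2$ are also at most $C(\|\Delta y\|_2+\|\varepsilon\|_2)$. So deleting $\hat\varepsilon$ from these two formulas changes the mean above by at most $C\|\varepsilon\|_2(\|\Delta y\|_2+\|\varepsilon\|_2)$. After the deletion, the inequality $H\ge0$ applies in each coordinate. Hence
$$\sum_kI_k\le-\sum_jm_j\sum_k\langle U^k,W^k-W^{k-j}\rangle+C\|\varepsilon\|_2(\|\Delta y\|_2+\|\varepsilon\|_2).$$
By (19) and $m_1>0$, the first term is at most $-c_1\|\Delta y\|_2^2$. Young's inequality and the bound on $\|r\|_2$ complete the proof. ∎

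**Lemma 3.6.** *Suppose there is a certificate with $q_-<-\ell_0$ and $q_+>\ell_0$. For a generated sequence, put $V_k=(1-\gamma)\Psi_k+\gamma\Psi_{k-1}$. Then, for all $2\le i<K$,*
$$c_1\sum_{k=i+1}^KR_k^2\le V_i-V_K+C(R_i^2+R_K^2). \tag{20}$$

*Proof.* For $k\ge3$ and $j=1,2$, comparing $x^k$ with $x^{k-j}$ in (7) gives $\Psi_k-\Psi_{k-j}\le I_{k,j}$. Hence $V_k-V_{k-1}\le I_k$.

We close the trajectory into a loop. Keep $(y^k,r^k)$ for $i-1\le k\le K$. For $k<i-1$ use the pair $(y^{i-1},0)$. For $k>K$ set $r^k=0$, and let $y^k$ move from $y^K$ to $y^{i-1}$ in $P$ equal steps and then stay there.

By (6), $\varepsilon^k=0$ for $i\le k\le K$. The return path has squared increments summing to $O(1/P)$. Using (18), we get
$$\sum_k\|\varepsilon^k\|^2+\sum_{k\le i}|I_k|+\sum_{k>K}|I_k|\le C(R_i^2+R_K^2)+O(1/P).$$
The terms $I_{i+1},\dots,I_K$ are unchanged, and their sum is at least $V_K-V_i$. Apply Lemma 3.5 and let $P\to\infty$. ∎

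We can now prove the main theorem.

**Theorem 3.7.** *Let Assumption 3.1 hold. Let $\{w^k\}$ be generated by (2), with $\underline\Psi:=\inf_{k\ge1}\Psi_k>-\infty$. This is the case if $\Psi$ is bounded below or if $\{x^k\}$ is bounded. Put $\Delta_0=\max\{\Psi_1,\Psi_2\}-\underline\Psi+R_2^2$. Then, with $C$ depending only on $\alpha,\theta,L,\beta$, the following hold.*

*(i) $\sum_{k\ge2}R_k^2\le C\Delta_0$. In particular, $\min_{2\le j\le k}R_j=o(1/\sqrt k)$.*

*(ii) For every $k\ge2$ there is $j\in\{2,\dots,k\}$ such that*
$$\|A\Delta x^j\|+\|\Delta y^j\|+\|\Delta\lambda^j\|+\|Ax^j-y^j-c\|+\|\nabla g(y^j)+\lambda^j\|\le C\sqrt{\Delta_0/k}$$
*and $\operatorname{dist}(A^T\lambda^j,\partial f(x^j))\le C\|A\|\sqrt{\Delta_0/k}$.*

*(iii) The sequences $\{\Psi_k\}$ and $\{L_\beta(w^k)\}$ converge to a common limit $\Psi^*$.*

*(iv) Every cluster point $(x^*,y^*,\lambda^*)$ of $\{w^k\}$ is a KKT point, and $\Psi(x^*)=\Psi^*$.*

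*Proof.* (i) Lemma 3.4 shows that (20) holds. We must remove the term $R_K^2$ from it.

Fix $K$, and redefine $f$ to be $+\infty$ outside $\{x^1,\dots,x^K\}$. The first $K$ iterations are still valid for the new problem. They can be continued forever, since the $x$-subproblem is now over a finite set and the $y$-subproblem is strongly convex. Along this continuation $\{z^k\}$ is bounded and $V_k\ge\underline\Psi$.

Rewrite (6) as
$$y^k+p^k=(y^{k-1}+p^{k-1}-\sigma y^{k-1})+az^k-bz^{k-1}. \tag{21}$$
If $\|d'\|\le\ell_0\|d\|$, then
$$\|d+d'-\sigma d\|^2\le\|d+d'\|^2-2\sigma(\ell_1-\ell_0)\|d\|^2\le\Big(1-\frac{2\sigma(\ell_1-\ell_0)}{(1+\ell_0)^2}\Big)\|d+d'\|^2 .$$
So the map $y+\nabla g(y)\mapsto y+\nabla g(y)-\sigma y$ is a contraction. By (21), $\{y^k+p^k\}$ is bounded. Since $\ell_0<1$, the sequences $\{y^k\}$ and $\{R_k\}$ are bounded too.

Now apply (20) to the continuation, with $i=2$ and terminal index $K'$. The right side is bounded in $K'$, so $R_{K'}\to0$. Letting $K'\to\infty$ gives
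$$c_1\sum_{k=3}^KR_k^2\le V_2-\underline\Psi+CR_2^2$$
for the original sequence. The constants do not depend on $f$ or $K$, so the first claim follows. The second follows by bounding the minimum by the average over $k/2\le j\le k$.

(ii) This follows from (i) and (8).

(iii) By (20) and $R_k\to0$, we have $\limsup V_k\le\liminf V_k<\infty$. As $V_k\ge\underline\Psi$, the sequence $V_k$ converges. Since $\Psi_k=(V_k-\gamma\Psi_{k-1})/(1-\gamma)$ and $\gamma/(1-\gamma)<1$, the sequence $\Psi_k$ has the same limit. By (8), so does $L_\beta(w^k)$.

(iv) Let $w^{k_j}\to(x^*,y^*,\lambda^*)$. Comparing $x^{k_j}$ with $x^*$ in (7) gives $\limsup f(x^{k_j})\le f(x^*)$. By lower semicontinuity, $f(x^{k_j})\to f(x^*)$, and so $\Psi(x^*)=\Psi^*$. Passing to the limit in (8), and using $r^k\to0$, gives the KKT conditions. ∎

**Remark 3.8.** If $A$ has full column rank, (ii) also bounds $\|\Delta x^j\|$. If $\Psi$ has bounded level sets, then (iii) shows that $\{x^k\}$ is bounded. Lemma 3.2 and $r^k\to0$ then show that $\{w^k\}$ is bounded.

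## 4. The linear convergence of the symmetric ADMM

For convex $f$, let
$$e(w)=\big(x-\operatorname{Prox}_f(x+A^T\lambda),\ \nabla g(y)+\lambda,\ Ax-y-c\big).$$
The following hypotheses of Luo–Tseng type [14] are those used in [11].

**Assumption 4.1.** The function $f$ is convex, and the following hold.

(1) For every $\bar L\in\mathbb R$ there are $\epsilon,\bar C>0$ such that $\operatorname{dist}(w,\operatorname{crit}L_\beta)\le\bar C\|e(w)\|$ whenever $\|e(w)\|\le\epsilon$ and $L_\beta(w)\le\bar L$.

(2) The function $L_\beta$ is locally constant on $\operatorname{crit}L_\beta$.

The next proof adapts the standard KL argument [1, 3]. The merit values need not be monotone here, so we work with tails of $\sum R_k^2$. Constants may now depend on the problem and on the sequence.

**Theorem 4.2.** *Let Assumption 3.1 hold, let $A$ have full column rank, and let $\{w^k\}$ be a bounded generated sequence.*

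*(i) If $\Psi$ has the KL property at each cluster point of $\{x^k\}$, then $\sum_k\|\Delta w^k\|<\infty$, and $w^k$ converges to a KKT point.*

*(ii) If $\Psi$ has the KL property with exponent $1/2$ at these points, or if Assumption 4.1 holds, then $w^k$ converges R-linearly to a KKT point.*

*Proof.* By (8), $\|\Delta w^k\|\le CR_k$. Put
$$T_i=\sum_{k\ge i}R_k^2,\qquad\rho_i^2=R_{i-1}^2+R_i^2=T_{i-1}-T_{i+1}.$$
Letting $K\to\infty$ in (20) gives, for $i\ge3$,
$$T_{i-1}\le C_1\big[(\max\{\Psi_{i-1},\Psi_i\}-\Psi^*)_++\rho_i^2\big]. \tag{22}$$
If some $T_i$ vanishes, the sequence is eventually constant. So assume that all $T_i>0$.

(i) The cluster set of $\{x^k\}$ is compact, and $\Psi=\Psi^*$ on it. By [3, Lemma 6], a single function $\varphi$ then serves in Definition 2.1 on a neighborhood of this set.

Let $i$ be large. By (22), either $\rho_i^2\ge T_{i-1}/(2C_1)$, or $\Psi_j-\Psi^*\ge T_{i-1}/(2C_1)$ for some $j\in\{i-1,i\}$. In the second case, (8) and the concavity of $\varphi$ give
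$$1\le C_2\rho_i\,\varphi'\big(T_{i-1}/(2C_1)\big).$$
In both cases $1\le\rho_i\Phi'(T_{i-1})$, where $\Phi$ is the concave function
$$\Phi(T)=2\sqrt{2C_1T}+2C_1C_2\,\varphi\big(T/(2C_1)\big).$$
Hence $\rho_i\le\rho_i^2\Phi'(T_{i-1})\le\Phi(T_{i-1})-\Phi(T_{i+1})$, and $\sum\rho_i<\infty$. The limit is a KKT point by Theorem 3.7(iv).

(ii) We first show that
$$\Psi_k-\Psi^*\le CR_k^2\quad\text{for large }k. \tag{23}$$
For exponent $1/2$, this follows from (i) and (8).

Under Assumption 4.1, nonexpansiveness of the proximal map and (8) give $\|e(w^k)\|\le CR_k$. So, for large $k$, there are $\bar w^k\in\operatorname{crit}L_\beta$ with $\|w^k-\bar w^k\|\le CR_k$. Every cluster point of $\{\bar w^k\}$ is a cluster point of $\{w^k\}$. By Theorem 3.7(iv) and Assumption 4.1(2), $\Psi(\bar x^k)=L_\beta(\bar w^k)=\Psi^*$ for large $k$. Since $\Psi+\frac{L\|A\|^2}2\|\cdot\|^2$ is convex,
$$\Psi_k-\Psi^*\le\operatorname{dist}(0,\partial\Psi(x^k))\|x^k-\bar x^k\|+\tfrac{L\|A\|^2}2\|x^k-\bar x^k\|^2\le CR_k^2 .$$

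Now (22) and (23) give $T_{i-1}\le C(T_{i-1}-T_{i+1})$ for large $i$. Thus $T_i$ decays geometrically, and so does $\|\Delta w^i\|$. ∎

## 5. The sharpness of the parameter range

The examples below have $A=I$, $c=0$ and, after the normalization $\beta=1$,
$$g(y)=\tfrac q2\|y\|^2,\qquad|q|\le\ell_0,\quad q>-1 .$$
The $y$-subproblem is then strongly convex, and the proof of Lemma 3.2 can be reversed: a sequence that satisfies (5)–(7), with $\lambda^k=br^k-p^k$, is generated by (2).

Identify $\mathbb R^2$ with $\mathbb C$. For $|\zeta|=1$, the sequences
$$y^k=D\zeta^{-k},\qquad r^k=(q-\alpha)\delta\zeta^{-k},\qquad z^k=Z_q\zeta^{-k},\qquad s^k=S_q\zeta^{-k} \tag{24}$$
satisfy (5) and (6), and $R_k$ is constant along them. If $f$ is the indicator function of a set, (7) says that $z^k$ is a point of that set nearest to $s^{k-1}$. For $\sigma\ne0$ and $q<1$,
$$\frac{s^{k-1}}{z^k}=\frac{\zeta S_q}{Z_q}=(1-q)\big[1+i\omega(\vartheta_q-\tfrac12)+O(\omega^2)\big],\qquad\vartheta_q=-\frac{n_q(0)}{\sigma^2(1-q)} . \tag{25}$$

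**Theorem 5.1.** *Let $L,\beta>0$ and $\alpha,\theta\in\mathbb R$, and suppose that Assumption 3.1 fails. Then there are a problem (1), with $n=m\le2$, $g$ quadratic and $\Psi$ bounded below, and a generated sequence with $\inf_kR_k>0$.*

*If $(\alpha,\theta)\in\mathcal D^*$ and $\beta<L/\ell_*$, the example can be chosen so that the sequence is periodic, $f$ is the indicator function of a finite set, and every subproblem along the sequence has a unique solution.*

*Proof.* (a) Let $\sigma\notin(0,2)$. Take $q=0$ and let $f$ be the indicator of $\{0\}$. Then $z^k=0$ and $y^k=-r^k=(1-\sigma)^k$ satisfy (6) and (7), and $|r^k|\ge1$.

(b) Let $0<\sigma<2$ and $\ell_2\le\ell_0$. This includes all remaining pairs outside $\mathcal D^*$, for which $\ell_2\le0$. Take $q=\ell_0$ and $\zeta=-1$ in (24). Then $Z_q=2(\ell_1+q)>0$ and $S_q=\sigma(\ell_2-q)\le0$. So $s^{k-1}$ is a nonnegative multiple of $z^k$, and a positive multiple if $\ell_2<\ell_0$. Let $f$ be the indicator of $\{\pm Z_q\}$.

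(c) Let $(\alpha,\theta)\in\mathcal D^*$ and $\ell_1\le\ell_0$. Take $q=-\ell_1$ and $\zeta=-1$. Then $z^k=0$ and $y^k=(a+b)(-1)^k\ne0$. Let $f$ be the indicator of $\{0\}$.

(d) Let $(\alpha,\theta)\in\mathcal D^*$ and $\ell_3<\ell_0<\ell_1$. Take $q=-\ell$, with $\ell\in(\ell_3,\ell_0)$ so close to $\ell_3$ that $0<\vartheta_q<1$. This is possible because $n_q(0)=\sigma\phi(\ell)$. Take $\omega=2\pi/P$ with $P$ a large integer. By (25), $|\arg(s^{k-1}/z^k)|<\pi/P$. So $z^k$ is the unique vertex of the regular polygon $\{Z_q\zeta^j\}_j$ nearest to $s^{k-1}$. Let $f$ be the indicator of this vertex set.

(e) Let $(\alpha,\theta)\in\mathcal D^*$ and $\ell_0=\ell_3=:\ell$. Take $q=-\ell$. Let $f(x)=\ell x^2/2$ for $x\in\mathbb Z$ and $f(x)=+\infty$ otherwise, so that $\Psi=0$ on $\mathbb Z$. The sequences $z^k=k$ and $r^k=-(\ell+\alpha)/\sigma$ satisfy (6). Since $\phi(\ell)=0$,
$$s^{k-1}=(1+\ell)(k-1)+\frac{(\ell+\alpha)(\ell+\theta)}\sigma=(1+\ell)\big(k-\tfrac12\big).$$
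Hence (7) amounts to minimizing $(x-k+\frac12)^2$ over $\mathbb Z$, and $x=k$ is a minimizer. Here $\Delta y^k=1$ for all $k$.

These cases exhaust the ways in which Assumption 3.1 can fail. Cases (b)–(d) give the last assertion. ∎

In example (a) the sequence is unbounded when $\sigma\notin[0,2]$. If only bounded sequences are considered, as in [11], further pairs become admissible. Let
$$\mathcal D_b=\{(\alpha,\theta)\mid\sigma>0,\ \ \sigma>2\alpha\theta,\ \ (2-\sigma)(2-\sigma+2\alpha\theta)>0\}.$$

**Theorem 5.2.** *Let $\alpha+\theta>0$.*

*(i) If $(\alpha,\theta)\in\mathcal D_b$, there is $\ell>0$, depending only on $\alpha$ and $\theta$, with the following property. For $\beta>L/\ell$ and bounded generated sequences, Theorems 3.7 and 4.2 hold without Assumption 3.1.*

*(ii) If $(\alpha,\theta)\notin\mathcal D_b$, then for all $L,\beta>0$ some problem (1) has a bounded generated sequence with $\inf_kR_k>0$.*

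*Moreover, $\tilde{\mathcal D}\subset\mathcal D_b$ and $\mathcal D_b\cap\{\sigma<2\}=\mathcal D^*$.*

*Proof.* We have $n_0(0)=\sigma(\nu-\alpha\theta)$ and
$$n_0(4)=\tfrac12(2-\sigma)(2-\sigma+2\alpha\theta)=(a+b)^2\Big(\frac12-\frac{\alpha\theta}\sigma\Big)-\frac{4\alpha^2b^2}\sigma . \tag{26}$$
So membership in $\mathcal D_b$ means that $n_0(t)>0$ on $[0,4]$.

On $\tilde{\mathcal D}$ we have $\sigma>2\alpha\theta$ and $a+b\ge a-|b|>0$. The last inequality defining $\tilde{\mathcal D}$ then makes (26) positive, so $\tilde{\mathcal D}\subset\mathcal D_b$. The equality $\mathcal D_b\cap\{\sigma<2\}=\mathcal D^*$ holds because $\alpha\theta\le\nu^2<\nu$ when $0<\sigma<2$.

(i) By (26), $a+b\ne0$, so $D$ has no zero on the unit circle. Fix $m>0$ with $m|D|^2<4n_0(t)$ on $[0,4]$. Take $q_\pm=\pm\ell$, $\gamma=0$ and $M=2\ell\delta+mt$. By (13),
$$N-|D|^2M=t\big[2n_-+4\sigma\ell^2-4\ell\alpha b\delta-m|D|^2\big].$$
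At $\ell=0$ the bracket has modulus less than $2n_0(t)$, uniformly on the circle. So (11) holds for small $\ell>0$, and Lemma 3.6 applies when $\ell_0<\ell$.

For a bounded sequence, (20) gives $\sum R_k^2<\infty$ directly. Letting $K\to\infty$ then gives Theorem 3.7(i). The remaining proofs use only (20) and Lemma 3.2.

(ii) For $\sigma=2$, use example (a). Let $\sigma\ne2$ and $n_0(4)\le0$. At $\zeta=-1$ we have $Z_qS_q=2n_q(4)$, so the two-cycle of example (b) works with $q=0$.

In the remaining case $n_0(0)\le0<n_0(4)$. For small $q<0$ we have $n_q(0)<0<n_q(4)$, and hence $\vartheta_q>0$. If $\vartheta_q<1$, use the polygon of example (d).

If $\vartheta_q\ge1$, the argument of $\zeta S_q/Z_q$ is positive for small $\omega>0$, by (25). The functions $S_q$ and $Z_q$ are affine in $\zeta$ with real coefficients. They are positive at $\zeta=1$ and have the same sign at $\zeta=-1$. So their arguments change by the same amount as $\omega$ runs over $[0,\pi]$, and the continuous argument of $\zeta S_q/Z_q$ ends at $-\pi$. It therefore vanishes at some $\omega\in(0,\pi)$. For this $\omega$, the point $s^{k-1}$ is a positive multiple of $z^k$. Let $f$ be the indicator of the circle of radius $|Z_q|$. ∎

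## 6. Conclusions

For problem (1) with an objective bounded below on the feasible set, the residuals of the symmetric ADMM vanish on the whole class exactly when $(\alpha,\theta)\in\mathcal D^*$ and $\beta>L/\ell_*$. In this range the rate $O(1/\sqrt k)$ requires no boundedness assumption. For bounded iterates and $A$ of full column rank, the linear rate of [11] extends to the same range, and it also holds for nonconvex $f$ under a KL exponent of $1/2$.

The threshold is a worst-case one over all $g$ with an $L$-Lipschitz gradient, and it may be lower on subclasses such as convex $g$. On $\mathcal D_b\setminus\mathcal D^*$ we have not computed the best penalty for bounded sequences. We have also not treated inexact subproblem solutions.
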